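\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\Z{{\cal Z}}
\def\A{{\cal A}}
\def\B{{\cal B}}
\def\C{{\cal C}}
\def\D{{\cal D}}
\def\W{{\cal W}}
\def\S{{\cal S}}
\def\e{\varepsilon}
\def\vs{\varsigma}
\def\ww{\widetilde}
\def\w{\widehat}
\def\tr{{\rm tr\,}}
\def\Exp{{\rm Exp}}
\newcommand{\pf}[1]{\par\medskip\noindent{\it #1.}\ }

\title{Optimal investment via linear parabolic equations generated by the Kalman filter: measurable utilities, integrable claims and arbitrary priors}
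\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal investment when the drift is hidden and is driven by a linear It\^o equation with an arbitrary initial law. The coefficients of this equation and the invertible volatility are continuous and non-random, and wealth is bounded below. The utility is only assumed to be measurable. Apart from three degenerate cases, whenever an optimal strategy with finite value exists, it is obtained by differentiating the solution of a linear parabolic equation generated by the Kalman filter. The optimal claim need not be continuous or square integrable. In this generality the equation holds along the path of the filter, outside a countable set of times, with derivatives taken along its vector fields; partial derivatives may fail to exist. Under explicit non-degeneracy conditions the solution is classical. In particular, it is classical on the whole space for a non-degenerate Gaussian Ornstein--Uhlenbeck drift that is independent of the price noise.
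\end{abstract}

\section{Introduction}
This paper concerns an investor who trades a bond and $n$ stocks in order to maximize the expected utility of discounted terminal wealth. The problem is that of Merton (1969), except that the appreciation rates are hidden. They are driven by a linear It\^o equation and must be inferred from the prices. The martingale method identifies the optimal terminal wealth as a function $F(\bar\Z)$ of the likelihood ratio $\bar\Z$ of the observations. Our subject is the strategy that produces this wealth.

For power, logarithmic and exponential utilities the strategy is known in explicit form; see Brendle (2006) and Bj\"ork, Davis and Land\'en (2010). Gabih, Kondakji and Wunderlich (2022) give conditions under which the value for power utility is finite. For other smooth concave utilities, Lakner (1998) represented the strategy as a conditional expectation, assuming growth bounds and a Gaussian drift with small variance.

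The closest work is Dokuchaev (2005). Theorem 4.1 there expresses the strategy through the gradient of the solution of a linear parabolic equation whose variables are the Kalman filter and the log-likelihood. It requires that $F$ be twice continuously differentiable and that $F(\bar\Z)$ be square integrable under the risk neutral measure. The model has a Gaussian prior, non-degenerate drift noise, and only a small feedback from the returns to the drift. For discontinuous $F$, Theorem 6.1 of that paper gives a generalized solution in a weighted Sobolev space, again under a square integrability condition. Related Markovian embeddings appear in Dokuchaev (2015).

The obstacle to going further is that the equation is degenerate. Souganidis and Zariphopoulou (2026) stress this point, and they overcome it for a hidden drift that is bounded and constant in time and for a class of strictly concave $C^4$ utilities on the real line. A drift that is constant in time is also treated by Karatzas and Zhao (2001) and, with non-concave criteria, by Karatzas (1997) and Borgonovo {\it et al.} (2026). Bian, Miao and Zheng (2011) obtain smooth value functions for non-smooth concave utilities when the coefficients are known. Ferrari and Sch\"utz (2026) use H\"ormander's condition in a related fully observed model with one factor. In our setting this condition can fail, and the coefficients are merely continuous in time.

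We show that the representation of the strategy needs none of the five restrictions of Dokuchaev (2005) listed above. We keep the assumptions that the coefficients are continuous and non-random, the volatility is invertible, and wealth is bounded below. The results are as follows.
\begin{itemize}
\item Every integrable claim that is a nondecreasing function of $\bar\Z$, bounded below, is replicated by the derivatives of the solution along the vector fields of the equation. The equation holds in this sense along the path of the filter, outside a countable set of times (Theorem \ref{Main}). Apart from three degenerate cases, this covers every measurable utility for which an optimum with finite value exists.
\item If an explicit kernel does not vanish identically on any time interval, the solution is classical for bounded claims. If the filter also has non-singular covariance, the solution is classical near the path for all the claims above. It is then classical on the whole space if there is no feedback, or under an additional first moment condition (Theorem \ref{Classical}).
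\item Some such condition is needed. In the market of Dokuchaev (2005), with a smooth strictly concave utility, a partial derivative can be infinite along the entire path. For Gaussian models without constant terms we determine exactly when all bounded claims give an infinitely differentiable solution (Section \ref{secF}).
\end{itemize}

Several ingredients are known. The filter for a non-Gaussian prior is due to Bene\v s and Karatzas (1983) and Makowski (1986). The multiplier rule for non-concave utilities goes back to Aumann and Perles (1965); see also Reichlin (2013). Gaussian log-likelihoods were studied as quadratic forms by Shepp (1966), and the Lie algebra behind the Kalman filter by Brockett (1981). Differentiation along the vector fields of a degenerate equation with smooth coefficients is developed in Kusuoka and Stroock (1987) and Crisan and Delarue (2012). The main step here is an estimate of all derivatives by a first moment. To get it, we split a gamma variable off the log-likelihood and dominate the claim by a convex one, in coordinates where the flow of the filter is affine. At almost every time where this argument does not apply, the equation reduces to a heat equation on a surface.

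\section{The Model and Definitions}\label{secD}
Fix $T>0$ and a complete probability space $(\Omega,\F,\P)$. The bond price is $B(t)=\exp\int_0^tr(s)ds$, and the stock prices satisfy
$$
dS_i(t)=S_i(t)\bigl[r(t)dt+d\ww R_i(t)\bigr],\qquad d\ww R(t)=\ww a(t)dt+\sigma(t)dw(t).
$$
Here $S_i(0)>0$ are constants, $\ww R(0)=0$, $w$ is an $n$-dimensional Wiener process, and $\sigma(t)$ is a continuous, non-random, invertible matrix. Set $w_*(t)=\int_0^t\sigma^{-1}d\ww R$.

\subsubsection*{The model for $r$ and $\ww a$}
The excess appreciation rate is an affine function of a hidden factor $\chi(t)\in\R^d$:
\begin{equation}\label{model}
\begin{gathered}
\sigma^{-1}\ww a=H\chi+h,\qquad
d\chi=(\alpha\chi+\alpha_0)dt+b\,dw_*+\beta\,dW,\\
\chi(0)=\chi_0+J\vartheta .
\end{gathered}
\end{equation}
The coefficients $H,h,\alpha,\alpha_0,b,\beta$ are arbitrary continuous non-random functions of suitable dimensions, $J$ is a constant matrix, and $W$ is a Wiener process. The vector $\chi_0$ is Gaussian with mean $m_0$ and covariance $\gamma_0\ge0$. The vector $\vartheta\in\R^k$ has an arbitrary law $\nu$. Thus every prior is allowed, and $k=0$ is the Gaussian case.

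The rate $r$ has bounded paths and is progressively measurable for the filtration generated by $\ww R$ and a random element $\Theta$. We assume that $w,W,\chi_0,\vartheta,\Theta$ are independent. The investor's filtration $\F^{S,r}_t$ is generated by $(S,r)$ and the null sets. It contains the augmented filtration $\F_t$ of $w_*$ and is contained in $\F_t\vee\sigma(\Theta)$.

After renaming the coefficients, the model of Dokuchaev (2005) is the case where $d=n$, $k=0$, $H=\sigma^{-1}$, $h=0$, $\beta$ is invertible and $b$ is small.

\subsubsection*{The risk neutral probability measure}
Let
$$
\Z=\exp\Bigl(\int_0^T(H\chi+h)^\top dw_*-\frac12\int_0^T|H\chi+h|^2dt\Bigr).
$$
\begin{proposition}\label{Pstar}
The formula $d\P_*=\Z^{-1}d\P$ defines a probability measure. Under $\P_*$, the pair $(w_*,W)$ is a Wiener process independent of $(\chi_0,\vartheta,\Theta)$, and the law of $(\chi_0,\vartheta,\Theta)$ is unchanged.
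\end{proposition}
Write $\E_*$ for the corresponding expectation, and set
$$
\bar\Z=\E_*\{\Z\,|\,\F_T\},\qquad L=\log\bar\Z .
$$
By independence, $\bar\Z$ is also the density of $\P$ with respect to $\P_*$ on $\F_T\vee\sigma(\Theta)$.

\subsubsection*{The wealth and strategies}
Let $X_0$ be the initial wealth, and let $\pi(t)\in\R^n$ be the amounts held in the stocks. The normalized wealth of the self-financing strategy $\pi$ is
$$
\ww X(t,\pi)=X_0+\int_0^tB(s)^{-1}\pi(s)^\top\sigma(s)\,dw_*(s).
$$
\begin{definition}
A strategy $\pi$ is admissible if it is $\F^{S,r}_t$-predictable, $\int_0^T|\pi|^2dt<\infty$ a.s., and $\ww X(\cdot,\pi)$ is bounded below by a constant.
\end{definition}
For admissible $\pi$, the normalized wealth is a $\P_*$-supermartingale for $\F_t\vee\sigma(\Theta)$. In particular, $\E_*\{\ww X(T,\pi)\,|\,\Theta\}\le X_0$.

\section{Problem statement and preliminary results}
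Let $D\subset\R$ be an interval that is bounded below and contains $X_0$. Let $U:D\to\R\cup\{-\infty\}$ be a Borel function with $U(X_0)>-\infty$. The problem is
\begin{equation}\label{prob}
\mbox{Maximize}\quad\E U(\ww X(T,\pi))\quad\mbox{over admissible $\pi$ with $\ww X(T,\pi)\in D$ a.s.}
\end{equation}
An expectation is taken to be $-\infty$ if its negative part is infinite.

\subsection*{The optimal claim}
\begin{definition}
A claim function is a nondecreasing function $f:\R\to\R\cup\{+\infty\}$ that is bounded below and satisfies $\E_*f(L)=X_0$.
\end{definition}
The next condition is used only for the converse part of Theorem \ref{Claim}. It excludes a market without an observable risk premium, an investor who cannot bear any loss, and an investor who is already satiated.
\begin{condition}\label{nontriv}
(a) $\P(\bar\Z=1)<1$. (b) $U(x)>-\infty$ for some $x\in D$ with $x<X_0$. (c) No point $x\le X_0$ maximizes $U$ over $D$.
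\end{condition}
The following theorem adapts known arguments to our model. For (i) compare Theorem 3.1 of Dokuchaev (2005), and for (ii) compare Aumann and Perles (1965).
\begin{theorem}\label{Claim}
\begin{itemize}
\item[(i)] Let $\lambda>0$. Suppose that $F(z)$ maximizes $zU(x)-\lambda x$ over $x\in D$ for each $z>0$, and that $\E_*F(\bar\Z)=X_0$. Then $f=F\circ\exp$ is a claim function, and any admissible strategy with $\ww X(T,\pi)=f(L)$ is optimal.
\item[(ii)] Let Condition \ref{nontriv} hold, and let problem (\ref{prob}) have an optimal strategy with finite value. Then there is a claim function $f$ such that $\ww X(T,\pi)=f(L)$ for every optimal $\pi$. For some $\lambda>0$, the value $f(L)$ a.s. maximizes $\bar\Z U(x)-\lambda x$ over $D$.
\end{itemize}
\end{theorem}
\begin{remark}{\rm
The hypotheses of (i) correspond to Conditions 3.1 and 3.2 of Dokuchaev (2005), which also allow $\lambda=0$. An optimal claim function exists in that case too. If $X_0$ maximizes $U$, take $f\equiv X_0$. Otherwise $F(\bar\Z)$ is not constant, $U$ has maximizers on both sides of $X_0$, and $L$ has no atoms by Proposition \ref{Tail}. A step function with two such values then serves.}
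\end{remark}

\subsection*{The likelihood via the Kalman filter}
Let $\gamma(t)\ge0$ solve the Riccati equation
$$
\dot\gamma=\alpha\gamma+\gamma\alpha^\top+\beta\beta^\top-\gamma H^\top H\gamma,\qquad\gamma(0)=\gamma_0 .
$$
Set $A=\alpha-\gamma H^\top H$ and $G=b+\gamma H^\top$. For $s,u\in[0,T]$, let $\phi(s,u)$ solve $\partial_s\phi=A(s)\phi$, $\phi(u,u)=I_d$. Set $\Lambda(t)=H(t)\phi(t,0)J$ and $M=\int_0^T\Lambda^\top\Lambda\,dt$. Consider the system
\begin{equation}\label{filter}
\begin{aligned}
dm&=(Am+\alpha_0-\gamma H^\top h)dt+G\,dw_*,&m(0)&=m_0,\\
d\zeta&=\Lambda^\top(dw_*-\theta\,dt),&\zeta(0)&=0,\\
d\ell&=\theta^\top dw_*-\tfrac12|\theta|^2dt,&\ell(0)&=0,
\end{aligned}
\end{equation}
where $\theta=Hm+h$. Let $N=d+k$, $x=(m,\zeta)\in\R^N$ and $y=(x,\ell)\in\R^{N+1}$. With $\Pi_M$ the orthogonal projection onto the range of $M$, define
\begin{equation}\label{psi}
\psi(x)=\log\int\exp\Bigl(v^\top\Pi_M\zeta-\frac12v^\top Mv\Bigr)\nu(dv),\qquad\Psi(y)=\ell+\psi(x).
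\end{equation}
For $k=0$ the component $\zeta$ is absent and $\psi=0$.
\begin{lemma}\label{Lik}
We have $L=\Psi(y(T))$ a.s. The function $\psi$ is convex and real analytic, and $|\nabla\psi(x)|\le C(1+|x|)$.
\end{lemma}

\section{Main results: the strategy via a linear parabolic equation}
Write (\ref{filter}) as $dy=\mu(y,t)dt+g(y,t)dw_*$, and let $g_1,\dots,g_n$ be the columns of $g$. Let $y^{y,t}(\cdot)$ be the solution that starts from $y$ at time $t$. For $f$ nondecreasing and bounded below, set
\begin{equation}\label{V}
V(y,t)=\E_*f\bigl(\Psi(y^{y,t}(T))\bigr)\in\R\cup\{+\infty\}.
\end{equation}
The associated Cauchy problem is
\begin{equation}\label{pde}
\frac{\partial V}{\partial t}+\frac{\partial V}{\partial y}\mu+\frac12\tr\Bigl\{\frac{\partial^2V}{\partial y^2}gg^\top\Bigr\}=0,\qquad V(y,T)=f(\Psi(y)).
\end{equation}

Let $e=(0,\dots,0,1)^\top\in\R^{N+1}$. The derivatives of orders $j=1,2$ along the integral curve of $g_i(\cdot,t)$ are
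$$
\D_i^jV(y,t)=\frac{d^j}{du^j}V\Bigl(y+ug_i(y,t)+\frac{u^2}2(HG)_{ii}(t)\,e,\ t\Bigr)\Big|_{u=0}.
$$
Let $g_0=\mu-\frac12\tr(HG)\,e$ be the Stratonovich drift. Let $\D_0V(y,t)$ be the derivative of $V(z(s),s)$ at $s=t$, where $\dot z=g_0(z,s)$ and $z(t)=y$. For functions of class $C^{2,1}$, we have $\D_iV=\frac{\partial V}{\partial y}g_i$, and the equation in (\ref{pde}) is the same as
\begin{equation}\label{pde2}
\D_0V+\frac12\sum_{i=1}^n\D_i^2V=0 .
\end{equation}

\begin{theorem}\label{Main}
In the model of Section \ref{secD}, there is a non-random countable set ${\cal T}\subset[0,T]$ such that the following holds for every claim function $f$.
\begin{itemize}
\item[(i)] Almost surely, for all $t\notin{\cal T}$, the quantities $V,\D_0V,\D_iV,\D_i^2V$ exist and are finite at $(y(t),t)$, and they satisfy (\ref{pde2}).
\item[(ii)] The strategy
\begin{equation}\label{pi}
\w\pi(t)^\top=B(t)\,(\D_1V,\dots,\D_nV)(y(t),t)\,\sigma(t)^{-1},
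\end{equation}
set to zero on ${\cal T}$, is admissible, and $\ww X(t,\w\pi)=V(y(t),t)$ for $t\in[0,T]$. Up to $dt\times\P$-null sets, it is the only admissible strategy with $\ww X(T,\pi)=f(L)$.
\end{itemize}
In particular, (\ref{pi}) solves problem (\ref{prob}) in both cases of Theorem \ref{Claim}.
\end{theorem}

Regularity in the usual sense is governed by a kernel that does not involve $f$, $\nu$ or $J$. For $s,u\in[0,T]$, let
\begin{equation}\label{B}
\begin{gathered}
K(s,u)=H(s)\phi(s,u)G(u),\\
\B(s,u)=K(s,u)-K(u,s)^\top+\int_u^sK(v,s)^\top K(v,u)\,dv .
\end{gathered}
\end{equation}
\begin{definition}
A closed interval $I\subset[0,T]$ of positive length is flat if $\B=0$ on $I\times I$. It is piecewise flat if it is a finite union of flat intervals.
\end{definition}
A {\it classical solution} of (\ref{pde}) is a $C^{2,1}$ solution of the equation on $\R^{N+1}\times(0,T)$ that tends to $f(\Psi(y))$ at $(y,T)$ whenever $f$ is continuous at $\Psi(y)$. We write $C^{\infty,1}$ for the functions that have a continuous derivative in $t$ and continuous derivatives of all orders in $y$.

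\begin{theorem}\label{Classical}
Suppose that there are no flat intervals, and let $f$ be a claim function.
\begin{itemize}
\item[(i)] If $f$ is bounded, then $V$ is the unique bounded classical solution of (\ref{pde}), and $V\in C^{\infty,1}$.
\item[(ii)] Suppose that the $\P_*$-covariance matrix of $x(t)$ is non-singular for all $t>0$. Then $V$ is a $C^{\infty,1}$ solution of the equation in (\ref{pde}) on an open set that a.s. contains $(y(t),t)$ for all $t\in(0,T)$.
\item[(iii)] In the setting of (ii), suppose also that $b\equiv0$, or that $\E_*f(L+u)<\infty$ for all $u>0$. Then $V\in C^{\infty,1}(\R^{N+1}\times(0,T))$. It is the smallest classical solution of (\ref{pde}) that is bounded below, and the only classical solution dominated in absolute value by a multiple of $1+|V|$.
\end{itemize}
In each case, (\ref{pi}) takes the form $\w\pi(t)^\top=B(t)\frac{\partial V}{\partial y}(y(t),t)\,g(y(t),t)\,\sigma(t)^{-1}$.
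\end{theorem}

\section{Special cases}
Flat intervals can often be ruled out without solving the Riccati equation.
\begin{proposition}\label{Noflat}
\begin{itemize}
\item[(i)] If $b\equiv0$ and $H(t)\beta(t)\ne0$ on a dense set of times, there are no flat intervals.
\item[(ii)] Let $H$ and $b$ be constant. On any flat interval, $Hb$ is symmetric and
$$H\beta\beta^\top H^\top=H\alpha b+(H\alpha b)^\top+(Hb)^2 .$$
\end{itemize}
\end{proposition}
The next result covers the model of Lakner (1998) with non-degenerate drift noise. It allows time dependent coefficients and puts no bound on the variance or the horizon.
\begin{corollary}\label{OU}
Let $d=n$, $k=0$, $H=\sigma^{-1}$, $b\equiv0$ and $\beta(t)\beta(t)^\top>0$ for all $t$. Then the conclusions of Theorem \ref{Classical}(iii) hold on $\R^{n+1}\times(0,T)$ for every claim function.
\end{corollary}
Here are two examples in the setting of this corollary, with $D=[0,\infty)$. In this setting $L$ has a density, by Propositions \ref{Rank} and \ref{Gamma}.

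(i) {\it Goal achieving.} Let $U$ be the indicator of $[1,\infty)$, and let $0<X_0<1$. Then $f$ is the indicator of a half-line. Problem (\ref{pde}) has a unique bounded classical solution, and its gradient gives the optimal strategy. Theorem 6.1 of Dokuchaev (2005) provides a generalized solution for this problem.

(ii) {\it Option compensation.} Let $U(x)=((x-1)^+)^c$ with $0<c<1$, let $X_0>0$, and put $l=1/(1-c)$. Then $F(z)=0$ when $z/\lambda$ is below a positive threshold, and $F(z)=1+(cz/\lambda)^l$ above it. There is $l_*\in(1,\infty)$ such that $\E_*\bar\Z^l<\infty$ exactly when $l<l_*$; in the expansion (\ref{exp}) below, $l_*=1/\max_j\vs_j$. For $l<l_*$ the cost $\E_*F(\bar\Z)$ is continuous in $\lambda$ and takes all positive values, so the corollary gives the optimal strategy. The function $F$ is always discontinuous, and the claim is square integrable only for $l<l_*/2$.

\section{Case of flat intervals}\label{secF}
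The kernel $\B$ gives an exact criterion for smoothing in Gaussian models without constant terms.
\begin{theorem}\label{Sharp}
Let $k=0$, $h\equiv0$, $\alpha_0\equiv0$ and $0\le t<T$. Then $V(\cdot,t)\in C^\infty(\R^{N+1})$ for every bounded nondecreasing $f$ if and only if $[t,T]$ is not piecewise flat.
\end{theorem}

The following example shows that partial derivatives cannot replace the $\D_i$ in Theorem \ref{Main}. Let $n=d=1$, $k=0$, $\sigma=H=\gamma_0=1$ and $r=h=\alpha_0=m_0=0$. For $0<\e<T^{-2}$, let
$$
\alpha(t)=\e t,\qquad b(t)=-\e t,\qquad\beta(t)=(\e-\e^2t^2)^{1/2}.
$$
For small $\e$ this market meets all the assumptions of Dokuchaev (2005). Substitution gives $\gamma=(1+t)^{-1}+\e t$ and $G=-A=(1+t)^{-1}$. Hence $\B\equiv0$ and
$$
m(t)=\frac{w_*(t)}{1+t},\qquad\ell(t)=\frac{w_*(t)^2}{2(1+t)}-\frac12\log(1+t).
$$
Take $D=[0,\infty)$, $U(x)=\int_0^x\exp(-u^2)du$ and $\lambda=(1+T)^{-1/2}$. Then $F(z)=(\log^+(z/\lambda))^{1/2}$. Thus $\xi=|w_*(T)|/\sqrt{2(1+T)}$ is the optimal claim for $X_0=\E_*\xi$. For every $t<T$, monotone convergence gives
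$$
\frac{V(y(t)+ue,t)-V(y(t),t)}u=\E_*\Bigl\{\frac1{\sqrt{\xi^2+u}+\xi}\,\Big|\,\F_t\Bigr\}\longrightarrow+\infty\quad\mbox{as }u\downarrow0 .
$$
So $V$ has no gradient at any point of the path before $T$. Formula (\ref{pi}) still applies.

\section{Appendix: Proofs}
The letter $C$ denotes constants that may change from line to line.

\pf{Proof of Proposition \ref{Pstar}}
Given $(\chi_0,\vartheta,\Theta)$, the process $\chi$ solves a linear equation driven by $(w,W)$. It is Gaussian, with bounded mean and with a bounded covariance that does not depend on the conditioning. Hence, for some $\e>0$, the conditional expectation of $\exp(\e|H\chi(t)+h|^2)$ is bounded in $t$. By Jensen's inequality, Novikov's condition holds conditionally on every interval of length at most $2\e$. Therefore $\E\{\Z^{-1}|\chi_0,\vartheta,\Theta\}=1$ (Karatzas and Shreve (1991), Corollary 3.5.14). Girsanov's theorem gives the rest. $\Box$

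\pf{Proof of Lemma \ref{Lik}}
Given $\vartheta=v$, the model is linear and Gaussian. By the Kalman--Bucy theorem (Liptser and Shiryaev (2000), Theorem 10.3), the conditional mean of $\chi(t)$ given the observations is $m(t)+\phi(t,0)Jv$. The terms containing $b$ cancel in the Riccati equation, because $b\,dw_*$ is observed. Hence $w_*-\int_0^\cdot(\theta+\Lambda v)dt$ is the innovation Wiener process. Its drift term is linear in the observations, so the argument above applies again. By Girsanov's theorem, the conditional law of $w_*$ has density
$$
\exp\Bigl(\int_0^T(\theta+\Lambda v)^\top dw_*-\frac12\int_0^T|\theta+\Lambda v|^2dt\Bigr)=\exp\Bigl(\ell(T)+v^\top\zeta(T)-\frac12v^\top Mv\Bigr)
$$
with respect to Wiener measure. If $Mv=0$, then $\Lambda v\equiv0$; thus $\zeta(T)=\Pi_M\zeta(T)$. Integration over $v$ gives $L=\Psi(y(T))$.

Maximizing the exponent in (\ref{psi}) gives $\psi\le C|x|^2$. Restricting the integral to a ball of positive measure gives $\psi\ge-C(1+|x|)$. The logarithm of an everywhere finite Laplace transform is convex and analytic, and the gradient of a convex function of quadratic growth has linear growth. $\Box$

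\subsection*{Martingale coordinates}
Write the equation for $x$ as $dx=(\w Ax+\w c)dt+\w G\,dw_*$, and write $\theta=\w Hx+h$. Let $\w\phi$ be the fundamental matrix of $\w A$. Since $\zeta$ does not enter the equation for $m$, we have $\w H(s)\w\phi(s,u)\w G(u)=K(s,u)$. At time $t$, replace the variable $y$ by
$$
\E_*y^{y,t}(T)=\Bigl(\w\phi(T,t)x+\int_t^T\w\phi(T,s)\w c(s)ds,\ \ \ell-Q(x,t)\Bigr).
$$
Here $Q$ is a quadratic polynomial in $x$ with $C^1$ coefficients. Its Hessian is
$$
Q''(t)=\int_t^T\w\phi(v,t)^\top\w H(v)^\top\w H(v)\w\phi(v,t)\,dv .
$$
This change of variables and its inverse are polynomial in $y$ and $C^1$ in $t$, and it is the identity at $t=T$. It carries the Stratonovich fields $g_i$ and $\partial_t+g_0$ into those of the transformed equation. Thus it preserves the operators $\D_i$ and all the assertions about $V$. {\it From now on we use the new coordinates, keeping the letters $y=(x,\ell)$.}

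The new process is a $\P_*$-martingale for every starting point. It\^o's formula gives
\begin{equation}\label{normal}
dx=p(t)\,dw_*,\qquad d\ell=\bigl(q(t)^\top x+\kappa(t)\bigr)^\top dw_*,
\end{equation}
where $p=\w\phi(T,t)\w G$, $q^\top=(\w H-\w G^\top Q'')\w\phi(t,T)$ and $\kappa$ are continuous. With $p_i,q_i$ denoting columns, we now have $\mu=0$, $g_i=(p_i,q_i^\top x+\kappa_i)$ and $g_0=-\frac12\tr(q^\top p)\,e$. For all $s,u$,
$$
q(s)^\top p(u)=K(s,u)-\int_s^TK(v,s)^\top K(v,u)\,dv,
$$
and therefore
\begin{equation}\label{comm}
\B(s,u)=q(s)^\top p(u)-p(s)^\top q(u).
\end{equation}

The flow of (\ref{normal}) consists of the affine bijections
\begin{gather*}
\Phi_{t,s}(x,\ell)=(x+\Delta_{t,s},\ \ell+x^\top\eta_{t,s}+\Gamma_{t,s}),\\
\Delta_{t,s}=\int_t^sp\,dw_*,\qquad\eta_{t,s}=\int_t^sq\,dw_*,\qquad\Gamma_{t,s}=\int_t^s\bigl(q(u)^\top\Delta_{t,u}+\kappa(u)\bigr)^\top dw_*(u).
\end{gather*}
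We use the version $\Phi_{0,s}\circ\Phi_{0,t}^{-1}$, which is continuous in $(t,s)$. Flows over non-overlapping intervals are independent under $\P_*$, and $\E_*\Phi_{t,s}y=y$. Set
$$
\Xi_t(y)=\Psi(\Phi_{t,T}y)=\ell+x^\top\eta_{t,T}+\Gamma_{t,T}+\psi(x+\Delta_{t,T}).
$$
This function is convex in $y$. For $t\le s$ we have
\begin{equation}\label{markov}
V(y,t)=\E_*f(\Xi_t(y))=\E_*V(\Phi_{t,s}y,s).
\end{equation}

For an interval $I=[t,s]$, write $\Delta_I,\eta_I,\Gamma_I$ for the variables above. Let $\S_I$ be the self-adjoint Hilbert--Schmidt operator on $L_2(I;\R^n)$ whose kernel at $(v,u)$ is $q(v)^\top p(u)$ for $u<v$. Then $\Gamma_I$ is a Wiener integral plus one half of the double Wiener integral of this kernel. Expanding in an eigenbasis of $\S_{[0,T]}$, with eigenvalues $\vs_j$, we obtain
\begin{equation}\label{exp}
L=\ell(0)+\sum_j a_j\xi_j+\frac12\sum_j\vs_j(\xi_j^2-1)+\psi\Bigl(x(0)+\sum_jv_j\xi_j\Bigr).
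\end{equation}
The $\xi_j$ are independent standard normal variables under $\P_*$, and the sequences $a_j$, $\vs_j$, $|v_j|$ are square summable.

\subsection*{The law of the log-likelihood}
\begin{proposition}\label{Rank}
The operator $\S_I$ has finite rank if and only if $I$ is piecewise flat.
\end{proposition}
\pf{Proof}
Let ${\cal V}$ be the Volterra operator with kernel $\B(s,u)\mathbb I_{\{u<s\}}$. By (\ref{comm}), $\S_I-{\cal V}$ has kernel $p(s)^\top q(u)$, so its rank is at most $N$. If $I$ is partitioned into finitely many flat intervals, the diagonal blocks of ${\cal V}$ vanish and the other blocks have rank at most $2N$.

Now let $I$ not be piecewise flat. By compactness, there are a point of $I$ and a side of it on which no small closed one-sided neighborhood is flat. Since $\B$ is continuous and $\B(s,u)^\top=-\B(u,s)$, the interior of any non-flat interval contains points $u<s$ with $\B(s,u)\ne0$. Hence, for every $j$, there are points $u_1<s_1<\dots<u_j<s_j$ with $\B(s_i,u_i)\ne0$. Choose functions $h_i,h_i'$, supported in small disjoint neighborhoods of $u_i,s_i$, with $\langle h_i',{\cal V}h_i\rangle\ne0$. The matrix $\langle h_i',{\cal V}h_{i'}\rangle$ is triangular with non-zero diagonal. So the rank of ${\cal V}$ is at least $j$. $\Box$

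\medskip
Let $Y_j$ denote a sum of $j$ independent standard exponential variables.
\begin{proposition}\label{Gamma}
Let $\S_I$ have infinite rank, and let $j\ge1$. There is a constant $\vs\ne0$ such that $(\Delta_I,\eta_I,\Gamma_I)$ has, under $\P_*$, the law of a vector $(\Delta',\eta',\Gamma'+\vs Y_j)$ in which $Y_j$ is independent of $(\Delta',\eta',\Gamma')$. If $\S_I\ge0$, we can take $\vs>0$.
\end{proposition}
\pf{Proof}
Compress $\S_I$ to the orthogonal complement of the rows of $p$ and $q$. This subspace has finite codimension, so the compression has infinite rank. It therefore has $2j$ orthonormal eigenvectors $h_i$ whose eigenvalues $\lambda_i$ are non-zero and of one sign. They are positive if $\S_I\ge0$.

Let $\xi_i'=\int_Ih_i^\top dw_*$, and let ${\cal G}$ be generated by the Wiener integrals orthogonal to these variables. Then $\Delta_I$ and $\eta_I$ are ${\cal G}$-measurable. Since $\langle\S_Ih_i,h_{i'}\rangle=\lambda_i\delta_{ii'}$, completing squares gives
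$$
\Gamma_I=\frac12\sum_{i=1}^{2j}\lambda_i(\xi_i'+c_i)^2+\Gamma'',
$$
where $c_i$ and $\Gamma''$ are ${\cal G}$-measurable.

We use two elementary facts about a standard normal variable $\xi$. First, the law of $(\xi+c)^2$ is the law of $\xi^2$ convolved with a Poisson mixture of chi-square laws. Second, for $0<a\le1$, the law of $a\xi^2/2$ is a convolution factor of the law of $\xi^2/2$. Indeed, its L\'evy density $\exp(-u/a)/(2u)$ increases with $a$.

Let $\vs$ be the $\lambda_i$ of smallest modulus. By these facts, the conditional law of $\Gamma_I$ given ${\cal G}$ is the convolution of a probability kernel with the law of $\frac\vs2\sum_{i\le2j}(\xi_i')^2$. The latter is the law of $\vs Y_j$. $\Box$

\begin{proposition}\label{Tail}
Either $L=0$ a.s. or $L$ has no atoms. Further, there is $\e>0$ such that, for each $z_0\in\R$ and some $C=C(z_0)$,
\begin{equation}\label{tail}
\P_*(L>z+u)\le C\exp(-2\e u)\,\P_*(L>z),\qquad z\ge z_0,\quad u\ge0 .
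\end{equation}
\end{proposition}
\pf{Proof}
By (\ref{exp}), $L$ is analytic in $\xi_1,\dots,\xi_j$ when the other coordinates are fixed. Given those coordinates, the event $\{L=z\}$ thus has probability $0$ or $1$. It is therefore independent of $\xi_1,\dots,\xi_j$ for every $j$, and so it is trivial. A constant $L$ must be zero, since $\E_*\bar\Z=1$.

Consider the set of sequences $\xi$ for which the series in (\ref{exp}) converge and $\sum\vs_j^2\xi_j^2<\infty$. It has full measure and is invariant under shifts from $\ell_2$. On this set, Lemma \ref{Lik} gives, for $\|v\|_{\ell_2}\le1$,
$$
|L(\xi+v)-L(\xi)|\le{\sf N}(\xi)\|v\|_{\ell_2},\qquad{\sf N}=C\Bigl(1+|x(T)|+\bigl(\textstyle\sum\vs_j^2\xi_j^2\bigr)^{1/2}\Bigr).
$$
Let ${\cal N}$ be the standard normal distribution function. Since ${\sf N}^2$ has a finite exponential moment, there is $C_1$ such that $\P_*({\sf N}>C_1R)\le{\cal N}(-R)$ for all $R\ge2$.

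The Gaussian isoperimetric inequality (Borell (1975)) states that if a Borel set has measure at least ${\cal N}(a)$, then its sum with the $\ell_2$-ball of radius $u$ has inner measure at least ${\cal N}(a+u)$. Suppose that $\P_*(L>z+2C_1)$ is positive, and write it as $2{\cal N}(-R)$. For large $z$ we have $R\ge2$. The set $\{L>z+2C_1,\ {\sf N}\le C_1R\}$ has measure at least ${\cal N}(-R)$, and $L>z$ on its sum with the ball of radius $2/R$. Hence
$$
\P_*(L>z)\ge{\cal N}(-R+2/R)\ge\exp(2-2/R^2)\,{\cal N}(-R)\ge2\,\P_*(L>z+2C_1).
$$
Iteration proves (\ref{tail}) for large $z_0$. By monotonicity, lowering $z_0$ changes only $C$. $\Box$

\pf{Proof of Theorem \ref{Claim}}
For $\lambda>0$, let $D(z)$ be the set of maximizers of $U(x)-\lambda\exp(-z)x$ over $D$. Adding the two defining inequalities shows that
\begin{equation}\label{mono}
z<z',\quad x\in D(z),\quad x'\in D(z')\qquad\Longrightarrow\qquad x\le x'.
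\end{equation}

(i) By (\ref{mono}), $f$ is nondecreasing. Every $D$-valued $\xi$ satisfies
$$\bar\Z U(\xi)\le\bar\Z U(f(L))+\lambda(\xi-f(L)).$$
The choice $\xi=X_0$ shows that $\E U^-(f(L))<\infty$. Taking $\xi=\ww X(T,\pi)$ and applying $\E_*$ proves optimality.

(ii) Let ${\cal K}$ be the set of $\F_T$-measurable $D$-valued $\xi$ with $\E_*|\xi|+\E|U(\xi)|<\infty$. Let
$$u(x)=\sup\{\E U(\xi):\ \xi\in{\cal K},\ \E_*\xi\le x\}.$$
Every $\xi\in{\cal K}$ with $\E_*\xi\le X_0$ is the terminal normalized wealth of an admissible strategy. To see this, use the martingale representation of $\xi$ and add the process $\int_0^t(T-s)^{-1}dw_{*1}(s)$, stopped when it reaches $\E_*\xi-X_0$; this happens before $T$. Thus $u(X_0)$ is finite and does not exceed the optimal value.

Write an optimal terminal wealth as a function of $(w_*,\Theta)$. For almost every value of $\Theta$, its section belongs to ${\cal K}$ and costs at most $X_0$. The expected utilities of the sections average to the optimal value. So almost every section attains $u(X_0)$, and it suffices to identify any $\w\xi\in{\cal K}$ that does so.

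The measure $\P_*$ has no atoms on $\F_T$. By Lyapunov's theorem on the convexity of the range of an atomless vector measure, the set $\{(\E_*\xi,\E U(\xi)):\xi\in{\cal K}\}$ is convex. Hence $u$ is concave and nondecreasing. By Condition \ref{nontriv}(b), it has a supergradient $\lambda\ge0$ at $X_0$. Then $\lambda(\E_*\w\xi-X_0)=0$, and $\w\xi$ maximizes $\E_*[\bar\Z U(\xi)-\lambda\xi]$ over ${\cal K}$.

Replace $\w\xi$ by a constant $x$ on an arbitrary event, and let $(x,U(x))$ run through a countable dense subset of the finite part of the graph of $U$. It follows that $\w\xi$ a.s. maximizes $\bar\Z U(x)-\lambda x$ over $D$. Since $\P(\w\xi\le X_0)>0$, Condition \ref{nontriv}(c) excludes $\lambda=0$. Thus $\E_*\w\xi=X_0$ and $\w\xi\in D(L)$. By (\ref{mono}), $D(z)$ has more than one point for at most countably many $z$. By Condition \ref{nontriv}(a) and Proposition \ref{Tail}, $L$ has no atoms. Therefore $\w\xi=f(L)$, where $f(z)$ is the supremum of $\{\inf D\}\cup\bigcup_{z'\le z}D(z')$. $\Box$

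\subsection*{Estimates of the derivatives}
Adding a constant, we assume from now on that $f\ge0$. We begin with two observations.

First, let $\A\subset\R^{N+1}$ be an affine subspace parallel to $e$. Derivatives, cubes and interiors are taken relative to $\A$. Fix $\delta>0$ and set
$$\rho_t(y)=\max\{\Xi_t(y')-\Xi_t(y):\ y'\in\A,\ |y'-y|\le\delta\}.$$
Then, with a non-random $C=C(i,\delta,N)$,
\begin{equation}\label{cum}
|\nabla^i\Xi_t(y)|\le C(1+\rho_t(y))^i,\qquad i\ge1 .
\end{equation}
Indeed, (\ref{psi}) shows that $\Xi_t(y+z)-\Xi_t(y)=\log\int\exp(v^\top z)\varpi(dv)$ for a probability measure $\varpi$ on the directions of $\A$. By Chebyshev's inequality, each coordinate of $v$ exceeds $u$ in modulus with $\varpi$-probability at most $2\exp(\rho_t(y)-\delta u)$. So the moments of $\varpi$ of order $i$ are at most $C(1+\rho_t(y))^i$. The derivatives in (\ref{cum}) are the cumulants of $\varpi$.

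Second, for $\vs\ne0$ and nondecreasing $\varphi:\R\to[0,\infty]$, let ${\cal E}\varphi(z)=\E\varphi(z+\vs Y_1)$. Monotonicity gives
$$
{\cal E}^i\varphi(z)\,\P(|\vs|Y_{j-i}\le\delta)\le{\cal E}^j\varphi(z+\delta),\qquad0\le i\le j,\quad Y_0=0 .
$$
On any open half-line where it is finite, ${\cal E}\varphi$ is locally absolutely continuous, with derivative $({\cal E}\varphi-\varphi)/\vs$. Hence, whenever the right side below is finite, ${\cal E}^j\varphi$ is of class $C^{j-1}$ near $z$ and
\begin{equation}\label{smooth}
|({\cal E}^j\varphi)^{(i)}(z)|\le C\,{\cal E}^j\varphi(z+\delta),\qquad0\le i<j,\quad C=C(j,\vs,\delta).
\end{equation}

\begin{proposition}\label{Bounded}
Let $t_2<T$, let $[t_2,T]$ not be piecewise flat, and let $f$ be bounded and nondecreasing. Then all derivatives of $V$ in $y$ exist and are continuous on $\R^{N+1}\times[0,t_2]$, and $V$ is a $C^{\infty,1}$ solution of the equation in (\ref{pde}) for $0<t<t_2$.
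\end{proposition}
\pf{Proof}
Fix $j$. Apply Propositions \ref{Rank} and \ref{Gamma} to $\Phi_{t_2,T}$, which is independent of $\F_{t_2}$. On a suitable probability space, we may then write
\begin{equation}\label{split}
\Xi_t(y)=\Xi_t'(y)+\vs Y_j\qquad\mbox{for all $y$ and all $t\le t_2$},
\end{equation}
with $Y_j$ independent of the random field $\Xi'$. The fields $\Xi$ and $\Xi'$ have the same derivatives and the same $\rho_t$. Also, $V(y,t)=\E_*({\cal E}^jf)(\Xi_t'(y))$.

By (\ref{smooth}), ${\cal E}^jf$ has $j-1$ bounded continuous derivatives. By Lemma \ref{Lik}, $\rho_t(y)\le C(1+|y|+|\Delta_{t,T}|+|\eta_{t,T}|)$, and the supremum of this bound over $t$ has all moments. By (\ref{cum}), we may differentiate under the expectation. As $j$ is arbitrary, all derivatives of $V$ in $y$ are jointly continuous and have polynomial growth.

Apply It\^o's formula to $V(\cdot,t)$ in the identity $V(y,t-u)=\E_*V(\Phi_{t-u,t}y,t)$, divide by $u$, and let $u\downarrow0$. The left derivative in $t$ equals $-\frac12\tr\{\nabla^2V\,gg^\top\}$. It is continuous, so it is a two-sided derivative. $\Box$

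\medskip
For unbounded claims we use a convex majorant. Let $\varphi:\R\to[0,\infty]$ be nondecreasing and vanish on some $(-\infty,z_0]$. With $\e$ from Proposition \ref{Tail}, set
$$
\ww\varphi(z)=\int_0^\infty\varphi(z-u)\exp(\e u)\,du=\frac1\e\int_0^\infty\bigl[\exp(\e(z-z_v)^+)-1\bigr]dv,
$$
where $z_v=\inf\{z:\varphi(z)>v\}\ge z_0$. The second expression shows that $\ww\varphi$ is nondecreasing, convex and lower semicontinuous. The first shows that
\begin{equation}\label{dom}
\varphi(z)\,[\exp(\e u)-1]\le\e\,\ww\varphi(z+u),\qquad u>0 .
\end{equation}
By (\ref{tail}),
\begin{equation}\label{int}
\E_*\ww\varphi(L)=\int_0^\infty\!\!\int_0^\infty\exp(\e u)\,\P_*(L>z_v+u)\,du\,dv\le C\,\E_*\varphi(L).
\end{equation}

Now let $\E_*f(L)<\infty$. Choose $z_0$ with $l_0=f(z_0)<\infty$, and let $f_l=(f-l)^+$ for $l\ge l_0$. Let $V_l$ and $\ww V_l$ be the functions (\ref{V}) for $f_l$ and $\ww f_l$. Then $V$ is the sum of $V_l$ and the function (\ref{V}) for $\min(f,l)$. Set
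$$
\C_t=\{y:\ \ww V_{l_0}(y,t)<\infty\}.
$$
Each $\ww V_l(\cdot,t)$ is convex and lower semicontinuous. By (\ref{markov}) and Jensen's inequality, $\ww V_l$ is nonincreasing in $t$. Thus the sets $\C_t$ are convex and increase with $t$. By (\ref{int}) and (\ref{markov}),
\begin{equation}\label{inv}
y(0)\in\C_0,\qquad\mbox{and}\qquad\Phi_{t,s}y\in\C_s\ \mbox{ a.s.\quad for }y\in\C_t,\ t\le s .
\end{equation}
By dominated convergence, $\ww V_l(y,t)\to0$ as $l\to\infty$ for $y\in\C_t$.

\begin{proposition}\label{Key}
Let $t_1\le t_2<T$, and let $[t_2,T]$ not be piecewise flat. Let ${\cal Q}$ be a closed cube in $\A$ whose vertices $y^a$ lie in $\C_{t_1}$. Then $V_l(\cdot,t)$ is infinitely differentiable in the interior of ${\cal Q}$ for $t\in[t_1,t_2]$. On each compact subset of the interior,
\begin{equation}\label{key}
|\nabla^iV_l(y,t)|\le C\sum_a\ww V_l(y^a,t_1),\qquad i\ge0,
\end{equation}
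where $C$ does not depend on $l$ or $t$. For $i=0$, the bound holds for all $t\in[t_1,T]$.
\end{proposition}
\pf{Proof}
Let $y\in{\cal Q}$ be at distance greater than $3\delta$ from the boundary. Since $\Xi_t$ is convex and $\Xi_t(y'+2\delta e)=\Xi_t(y')+2\delta$, we have
$$\Xi_t(y)+\rho_t(y)+2\delta\le\max_a\Xi_t(y^a).$$
Apply (\ref{dom}) with $z=\Xi_t(y)+\delta$ and $u=\rho_t(y)+\delta$. This gives
\begin{equation}\label{path}
f_l(\Xi_t(y)+\delta)\,(1+\rho_t(y))^i\le C\sum_a\ww f_l(\Xi_t(y^a)).
\end{equation}
Taking expectations and using the monotonicity of $\ww V_l$ in $t$ settles the case $i=0$.

For $i\ge1$, use (\ref{split}) with $j>i$. Integrate (\ref{path}) over $Y_j$, on which $\rho_t$ does not depend. Together with (\ref{cum}), (\ref{smooth}) and the chain rule, this yields
$$
\bigl|\nabla^i\bigl[({\cal E}^jf_l)(\Xi_t'(y))\bigr]\bigr|\le C\,({\cal E}^jf_l)(\Xi_t'(y)+\delta)\,(1+\rho_t(y))^i\le C\sum_a({\cal E}^j\ww f_l)(\Xi_t'(y^a)).
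$$
The right side does not depend on $y$. Its expectation is $C\sum_a\ww V_l(y^a,t)\le C\sum_a\ww V_l(y^a,t_1)<\infty$. We may therefore differentiate under the expectation, and (\ref{key}) follows. $\Box$

\subsection*{Two kinds of time intervals}
Call an open interval $I\subset(0,T)$ {\it regular} if, for every claim function, the assertions of Theorem \ref{Main}(i) hold a.s. for all $t\in I$, and
\begin{equation}\label{ito}
dV(y(t),t)=\sum_{i=1}^n\D_iV(y(t),t)\,dw_{*i}(t)
\end{equation}
on compact subintervals of $I$. Let $E_t$ be the span of the columns of $p(u)$, $u\le t$. It is the range of the covariance matrix of $x(t)$.

\begin{proposition}\label{Window}
Let $I\subset(0,T)$ be an open interval on which $E_t=E$ is constant. Suppose that neither $[0,t]$ nor $[t,T]$ is piecewise flat for any $t\in I$. Let $\A=(x(0)+E)\times\R$. Then $V$ is a $C^{\infty,1}$ solution of (\ref{pde2}) on a relatively open set ${\cal O}\subset\A\times I$ that a.s. contains $(y(t),t)$ for all $t\in I$. In particular, $I$ is regular.
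\end{proposition}
\pf{Proof}
In this proof $\C_t$ stands for $\C_t\cap\A$. Let ${\cal O}_t=\bigcup_{s<t}{\rm int}\,\C_s$ and ${\cal O}=\{(y,t):t\in I,\ y\in{\cal O}_t\}$. The set ${\cal O}$ is open. Since the $\C_s$ are convex and increasing, ${\cal O}_t$ is the interior of the closure of $\bigcup_{s<t}\C_s$.

By Proposition \ref{Bounded}, the function (\ref{V}) for $\min(f,l)$ is a $C^{\infty,1}$ solution. By Proposition \ref{Key}, it converges to $V$ locally uniformly on ${\cal O}$, together with all its derivatives along $\A$. The fields $g_i$ are parallel to $\A$ for $t\in I$, so the equation shows that the time derivatives converge too. Thus $V$ is a $C^{\infty,1}$ solution on ${\cal O}$.

Fix $\bar t\in I$. The vector $x(\bar t)$ has a density on $x(0)+E$. By Propositions \ref{Rank} and \ref{Gamma} on $[0,\bar t]$, the vector $y(\bar t)$ then has a density on $\A$. It lies in $\C_{\bar t}$ by (\ref{inv}), and the boundary of a convex set is a null set. Hence $y(\bar t)\in{\rm int}\,\C_{\bar t}$ a.s.

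Apply (\ref{inv}) to a countable dense subset of $\C_{\bar t}$ and to rational times. By continuity, a.s., for all $t\in I$ with $t>\bar t$, the map $\Phi_{\bar t,t}$ sends $\C_{\bar t}$ into the closure of $\bigcup_{s<t}\C_s$. This map is a homeomorphism of $\A$, so it sends ${\rm int}\,\C_{\bar t}$ into ${\cal O}_t$. Thus $y(t)\in{\cal O}_t$ for all these $t$. Let $\bar t$ decrease to the left end of $I$ along a sequence. It\^o's formula now gives (\ref{ito}). $\Box$

\begin{proposition}\label{Flat}
A flat interval $[t_1,t_2]$ is the union of finitely many regular intervals and finitely many points.
\end{proposition}
\pf{Proof}
For $c=(c',c'',c''')\in\R^N\times\R^N\times\R$, define
$$
\Exp(c)(x,\ell)=\bigl(x+c',\ \ell+x^\top c''+c'''+\tfrac12(c')^\top c''\bigr).
$$
Let $c_i(t)=(p_i(t),q_i(t),\kappa_i(t))$. Then $u\mapsto\Exp(uc_i(t))y$ is the integral curve of $g_i(\cdot,t)$. Let $\W$ be the span of all $c_i(t)$, $t\in[t_1,t_2]$. By (\ref{comm}), flatness means that $(c')^\top\bar c''=(\bar c')^\top c''$ for $c,\bar c\in\W$. Hence $\Exp(c)\Exp(\bar c)=\Exp(c+\bar c)$ on $\W$. With $\omega(t)=\sum_i\int_{t_1}^tc_i\,dw_{*i}$, the same symmetry and It\^o's formula give
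$$
\Phi_{t,s}y=\Exp(\omega(s)-\omega(t))y+\int_t^sg_0(u)du,\qquad t_1\le t\le s\le t_2 .
$$

Condition on $y(t_1)=y^0$; we may assume that $V(y^0,t_1)<\infty$. For $c\in\W$, set
$$
\iota(c,t)=\Exp(c)y^0+\int_{t_1}^tg_0(u)du,\qquad v(c,t)=V(\iota(c,t),t).
$$
Then $y(t)=\iota(\omega(t),t)$. Derivatives of $v$ in the direction $c_i(t)$ and in $t$ are precisely the derivatives $\D_i^jV$ and $\D_0V$ at $(\iota(c,t),t)$. By (\ref{markov}),
$$
v(c,t)=\E_*v(c+\omega(t_2)-\omega(t),t_2),\qquad\E_*v(\omega(t),t)<\infty .
$$

Let $\W^-$ and $\W^+$ be the spans of the $c_i(u)$ over $[t_1,t]$ and $[t,t_2]$. They are monotone in $t$. After removing finitely many points, it suffices to consider an open interval $I$ on which both are constant. For $t\in I$ we have $c_i(t)\in\W^0=\W^-\cap\W^+$. The vector $\omega(t)$ has a positive density on $\W^-$. The vector $\omega(t_2)-\omega(t)$ has a Gaussian density ${\sf n}_t$ on $\W^+$, with covariance $\Sigma_t$ invertible on $\W^+$.

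Fix $\bar t\in I$. The function $v(\cdot,\bar t)$ is finite a.e. on $\W^-$. By Fubini's theorem, for almost every value $c^0$ of $\omega(\bar t)$, the function $v(c^0+\cdot,\bar t)$ is finite a.e. on $\W^0$. Fix such a $c^0$, and let $\varpi(dz)=v(c^0+z,t_2){\sf n}_{\bar t}(z)dz$. Then
\begin{equation}\label{heat}
v(c^0+c,t)=\int_{\W^+}\frac{{\sf n}_t(z-c)}{{\sf n}_{\bar t}(z)}\,\varpi(dz),\qquad c\in\W^0,\quad t\in I .
\end{equation}
Let $u(z)$ be the orthogonal projection of $\Sigma_{\bar t}^{-1}z$ onto $\W^0$. Taking $t=\bar t$ shows that $\int\exp(c^\top u)d\varpi<\infty$ for a.e. $c\in\W^0$. By H\"older's inequality this holds for all $c\in\W^0$. Hence $\int\exp(C|u|)d\varpi<\infty$ for every $C$.

For $t\in I$ with $t\ge\bar t$, the operator $R=\Sigma_{\bar t}-\Sigma_t$ is nonnegative and has range in $\W^0$. Moreover,
$$
\Sigma_t^{-1}-\Sigma_{\bar t}^{-1}=\Sigma_{\bar t}^{-1}R\,\Sigma_t^{-1}=\Sigma_{\bar t}^{-1}(R+R\Sigma_t^{-1}R)\Sigma_{\bar t}^{-1}.
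$$
So the logarithm of the ratio in (\ref{heat}) equals
$$
-\frac12u^\top(R+R\Sigma_t^{-1}R)u+u^\top(c+R\Sigma_t^{-1}c)-\frac12c^\top\Sigma_t^{-1}c+\frac12\log\frac{\det\Sigma_{\bar t}}{\det\Sigma_t}.
$$
Its quadratic part in $u$ is nonpositive. The ratio, its derivatives in $c$ and its first derivative in $t$ are therefore bounded by $C\exp(C|u|)$, locally uniformly in $(c,t)$. We may differentiate (\ref{heat}) under the integral. Thus $v(c^0+c,t)$ is of class $C^{\infty,1}$ for $c\in\W^0$, $t\in I$, $t>\bar t$. Since $\dot\Sigma_t=-\sum_ic_ic_i^\top$, it satisfies
$$\partial_tv+\frac12\sum_ic_i^\top\nabla^2v\,c_i=0,$$
which is (\ref{pde2}).

The increment $\omega(t)-\omega(\bar t)$ stays in $\W^0$ for $t\in I$. It\^o's formula, applied conditionally on $\F_{\bar t}$, gives (\ref{ito}) for $t>\bar t$. Let $\bar t$ decrease to the left end of $I$ along a sequence. $\Box$

\subsection*{Proofs of the main results}
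\pf{Proof of Theorem \ref{Main}}
Let $\tau_0$ be the supremum of those $t>0$ for which $[0,t]$ is piecewise flat, with $\tau_0=0$ if there are none. Let $\tau_1$ be the infimum of those $t<T$ for which $[t,T]$ is piecewise flat, with $\tau_1=T$ if there are none. The sets $[0,\tau_0)$ and $(\tau_1,T]$ are countable unions of flat intervals, to which Proposition \ref{Flat} applies. The space $E_t$ changes only finitely many times, so Proposition \ref{Window} covers all but finitely many $t$ with $\tau_0<t<\tau_1$. Hence countably many regular intervals cover $[0,T]$ up to a countable set ${\cal T}$, which does not depend on $f$.

By the martingale representation theorem,
$$
{\cal M}(t)=\E_*\{f(L)|\F_t\}=\E_*f(L)+\int_0^t{\sf z}^\top dw_*,\qquad\int_0^T|{\sf z}|^2dt<\infty\quad\mbox{a.s.}
$$
For each $t$ we have ${\cal M}(t)=V(y(t),t)$ a.s. Both sides are continuous on regular intervals, and ${\cal T}$ is countable. So a.s. the equality holds for all $t$. By (\ref{ito}), ${\sf z}_i=\D_iV(y(t),t)$ a.e. The latter process is predictable, as a limit of difference quotients of a Borel function along $y(t)$. Thus (\ref{pi}) is admissible and generates the wealth ${\cal M}$, which is bounded below.

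The wealth of any other admissible strategy with terminal value $f(L)$ is a $\P_*$-supermartingale with constant mean. It therefore equals ${\cal M}$, and this determines the strategy. $\Box$

\pf{Proof of Theorem \ref{Classical}}
The regularity in (i) follows from Proposition \ref{Bounded}. The terminal condition follows by dominated convergence, since $\Xi_t(y')\to\Psi(y)$ a.s. as $(y',t)\to(y,T)$. Part (ii) is Proposition \ref{Window} with $I=(0,T)$ and $\A=\R^{N+1}$.

For (iii), first let $b\equiv0$. By Lemma \ref{Lik}, $\exp\ell(T)=\E_*\{\Z|\F_T\}$ in the model with $\vartheta=0$. In that model $\chi$ is independent of $w_*$ under $\P_*$. For $v\in L_2([0,T];\R^n)$, shifting $w_*$ by $\pm\int_0^\cdot v\,dt$ multiplies $\Z$ by $\exp(\pm\langle H\chi+h,v\rangle)$. By the Cauchy--Schwarz inequality, the shifted values $\ell_\pm$ of $\ell(T)$ satisfy $\ell_++\ell_--2\ell(T)\ge0$. The left side equals $\langle\S_{[0,T]}v,v\rangle$, so $\S_{[0,T]}\ge0$. By Proposition \ref{Gamma}, $L$ has the law of an independent sum $L'+\vs Y_1$ with $\vs>0$. Hence
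$$\E_*f(L+u)\le\exp(u/\vs)\,\E_*f(L),\qquad u>0 .$$

In both cases of (iii), we can thus apply (\ref{int}) to $f_{l_0}(\cdot+u)$. It gives $y(t)+ue\in\C_t$ a.s. for all positive integers $u$. For $t>0$, the set $\C_t$ therefore contains $\{x\}\times\R$ for a.e. $x$. Being convex, it is all of $\R^{N+1}$, and so ${\cal O}=\R^{N+1}\times(0,T)$. Also, $f$ is finite everywhere. By (\ref{key}) with $i=0$, $V_l\to0$ locally uniformly up to $t=T$. The terminal condition now follows from the bounded case.

Finally, let $V'$ be a classical solution and let $0<t<T$. The process $V'(\Phi_{t,s}y,s)$, $t\le s<T$, is a local martingale. By Proposition \ref{Gamma}, $\Xi_t(y)$ has a density, so this process tends a.s. to $f(\Xi_t(y))$ as $s\to T$. If $V'$ is bounded below, Fatou's lemma gives $V'\ge V$. If $|V'|\le C(1+V)$, the process is dominated by a uniformly integrable martingale, and then $V'=V$. This also proves uniqueness in (i). $\Box$

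\pf{Proof of Proposition \ref{Noflat} and Corollary \ref{OU}}
The Riccati equation can be written as
\begin{equation}\label{ric}
\dot\gamma=A\gamma+\gamma A^\top+\gamma H^\top H\gamma+\beta\beta^\top .
\end{equation}
If $b\equiv0$, then $\B(s,u)=H(s)\B_0(s,u)H(u)^\top$, where
$$
\B_0(s,u)=\phi(s,u)\gamma(u)-\gamma(s)\phi(u,s)^\top+\gamma(s)\int_u^s\phi(v,s)^\top H(v)^\top H(v)\phi(v,u)\,dv\;\gamma(u).
$$
We have $\B_0(u,u)=0$, and (\ref{ric}) gives $\partial_s\B_0=-\beta\beta^\top$ at $s=u$. Thus
$$\B(s,u)=-(s-u)(H\beta\beta^\top H^\top)(u)+o(|s-u|),$$
which proves (i).

In general, $\B(u,u)=Hb-(Hb)^\top$. If $H$ and $b$ are constant, then at $s=u$
\begin{align*}
\partial_s\B&=HAG+(HAG)^\top-H\dot\gamma H^\top+(HG)^\top HG\\
&=H\alpha b+(H\alpha b)^\top+(Hb)^\top Hb-H\beta\beta^\top H^\top .
\end{align*}
This proves (ii).

In the setting of the corollary there are no flat intervals, by (i). For $t>0$, equation (\ref{ric}) gives $\gamma(t)\ge\int_0^t\phi(t,u)\beta(u)\beta(u)^\top\phi(t,u)^\top du>0$. So $G=\gamma H^\top$ is invertible, and $x(t)$ has non-singular covariance. Theorem \ref{Classical}(iii) applies. $\Box$

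\pf{Proof of Theorem \ref{Sharp}}
If $[t,T]$ is not piecewise flat, use Proposition \ref{Bounded}. Otherwise $\S_{[t,T]}$ has finite rank $j$, with non-zero eigenvalues $\lambda_1,\dots,\lambda_j$. The assumptions give $\psi=0$ and $\kappa=0$. Hence $\Xi_t(0,\ell)$ has the law of $\ell+{\rm const}+{\sf Q}$, where ${\sf Q}=\frac12\sum_{i\le j}\lambda_i\xi_i^2$.

Let $f$ be the indicator of $[0,\infty)$. If $V(\cdot,t)$ were infinitely differentiable, then ${\sf Q}$ would have a smooth density. This is impossible for $j=0$. For $j\ge1$, take $\varphi\in C_0^\infty(\R)$ equal to $1$ on $[-1,1]$. Then $\E_*[\varphi({\sf Q})\exp({\rm i}u{\sf Q})]$ would decay faster than any power of $|u|$. The same decay holds with $1-\varphi$ in place of $\varphi$, by repeated integration by parts in $\R^j$, because $|\nabla{\sf Q}|$ is bounded below where $|{\sf Q}|\ge1$. This contradicts
$$|\E_*\exp({\rm i}u{\sf Q})|=\prod_{i\le j}(1+u^2\lambda_i^2)^{-1/4}.\qquad\Box$$

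\subsection*{References}
\begingroup\parindent=0pt\parskip=3pt

R.J. Aumann, M. Perles, A variational problem arising in economics, {\it J. Math. Anal. Appl.} {\bf 11} (1965), 488--503.

V.E. Bene\v s, I. Karatzas, Estimation and control for linear, partially observable systems with non-Gaussian initial distribution, {\it Stoch. Processes Appl.} {\bf 14} (1983), 233--248.

B. Bian, S. Miao, H. Zheng, Smooth value functions for a class of nonsmooth utility maximization problems, {\it SIAM J. Financial Math.} {\bf 2} (2011), 727--747.

T. Bj\"ork, M.H.A. Davis, C. Land\'en, Optimal investment under partial information, {\it Math. Methods Oper. Res.} {\bf 71} (2010), 371--399.

C. Borell, The Brunn--Minkowski inequality in Gauss space, {\it Invent. Math.} {\bf 30} (1975), 207--216.

E. Borgonovo, A. Chen, M. Marinacci, S. Zhu, Nonconcave portfolio choice under smooth ambiguity, arXiv:2603.08552 (2026).

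S. Brendle, Portfolio selection under incomplete information, {\it Stoch. Processes Appl.} {\bf 116} (2006), 701--723.

R.W. Brockett, Nonlinear systems and nonlinear estimation theory. In {\it Stochastic Systems: The Mathematics of Filtering and Identification and Applications}, Reidel, Dordrecht, 1981.

D. Crisan, F. Delarue, Sharp derivative bounds for solutions of degenerate semi-linear partial differential equations, {\it J. Funct. Anal.} {\bf 263} (2012), 3024--3101.

N. Dokuchaev, Optimal solution of investment problems via linear parabolic equations generated by Kalman filter, {\it SIAM J. Control Optim.} {\bf 44} (2005), 1239--1258; arXiv:0804.4522.

N. Dokuchaev, Optimal portfolio with unobservable market parameters and certainty equivalence principle, arXiv:1502.02352 (2015).

G. Ferrari, T.N. Sch\"utz, Optimal consumption and portfolio choice with no-borrowing constraint in the Kim--Omberg model: the complete market case, arXiv:2603.02820 (2026).

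A. Gabih, H. Kondakji, R. Wunderlich, Well posedness of utility maximization problems under partial information in a market with Gaussian drift, arXiv:2205.08614 (2022).

I. Karatzas, Adaptive control of a diffusion to a goal and a parabolic Monge--Amp\`ere-type equation, {\it Asian J. Math.} {\bf 1} (1997).

I. Karatzas, S.E. Shreve, {\it Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, New York, 1991.

I. Karatzas, X. Zhao, Bayesian adaptive portfolio optimization. In {\it Option Pricing, Interest Rates and Risk Management}, Cambridge University Press, 2001.

S. Kusuoka, D. Stroock, Applications of the Malliavin calculus, III, {\it J. Fac. Sci. Univ. Tokyo Sect. IA Math.} {\bf 34} (1987), 391--442.

P. Lakner, Optimal trading strategy for an investor: the case of partial information, {\it Stoch. Processes Appl.} {\bf 76} (1998), 77--97.

R.S. Liptser, A.N. Shiryaev, {\it Statistics of Random Processes. I. General Theory}, 2nd ed., Springer, Berlin, 2000.

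A.M. Makowski, Filtering formulae for partially observed linear systems with non-Gaussian initial conditions, {\it Stochastics} {\bf 16} (1986), 1--24.

R. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, {\it Rev. Econom. Statist.} {\bf 51} (1969), 247--257.

C. Reichlin, Utility maximization with a given pricing measure when the utility is not necessarily concave, {\it Math. Financ. Econ.} {\bf 7} (2013), 531--556.

L.A. Shepp, Radon--Nikodym derivatives of Gaussian measures, {\it Ann. Math. Statist.} {\bf 37} (1966), 321--354.

P.E. Souganidis, T. Zariphopoulou, On the optimal portfolio problem with partial information and related mean field games with relative performance criteria, arXiv:2605.14519 (2026).

\endgroup
\end{document}
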